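# Non-Conservative Transport as an Eigenvalue Problem: Localization and Tracy–Widom Laws for the Preserved Mass

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-conservative optimal transport (NC-OT), every edge loses part of its load, and the mass that arrives must have a prescribed shape. We determine what this hard constraint costs when the source is a sample of $n$ points and the preservation map is Gaussian, $m(x,y)=e^{-k|x-y|^2}$. The preserved mass $S$ behaves as the *lowest eigenvalue of a Schrödinger operator* whose potential is the mismatch between the marginals. For uniform marginals in dimensions one and two, we prove a localization transition at $k\approx\sqrt n$. Below it the optimal dual prices are asymptotically flat, and above it they concentrate on a set of vanishing volume. In the plane, for $k=n^a$ with $0\le a<1$,

$$1-S\sim\Big[\frac1{4\pi}+(2a-1)_+\Big(\frac1{\|Q\|_2^2}-\frac1{4\pi}\Big)\Big]\frac{k\log n}{n},$$

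where $1/4\pi$ is the constant of conservative random matching and $Q$ is the Townes soliton. On the line, with a bottleneck at the edge of the target and $k$ proportional to $n$, the preserved mass has Tracy–Widom fluctuations of order $n^{-1/3}$. Every index $\beta>0$ occurs.

## 1 INTRODUCTION

NC-OT (Kováčová et al., 2025) models transport with spoilage, trading friction, or loss of quality. Anonymous (2027) gave a Sinkhorn-type solver for it and used it to impose exact quality-weighted balance on each batch of tokens in a Mixture-of-Experts model. That work singles out two features absent from classical optimal transport (OT). The preserved mass $S$ couples all destinations, and the dual prices obey a normalization that no change of gauge can remove.

A batch is a random sample, so some destinations are undersupplied by chance. How much mass does exact balance then cost, and which destinations are responsible? For conservative transport, the corresponding question is the random matching problem. There the cost is an average of contributions from the whole domain. We show that dissipation can make a few rare regions decide the value for all destinations.

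**Challenges.** Sharp results on random matching rest on the approximation $W_2^2(\mu,\nu)\approx\|\mu-\nu\|_{H^{-1}}^2$. This suggests $1-S\approx kW_2^2$, which turns out to be wrong for large $k$. Mass sent to repair a shortage is partly lost, and that loss is a new shortage. The feedback is nonlinear even when the marginals are close. In the plane there is a second difficulty: the contribution of rare regions has the same order as that of all smaller scales together, so both must be computed sharply.

Our contributions are:

- A *spectral comparison* that bounds $S$ on both sides by Schrödinger quadratic forms (Theorem 1).
- The *sampling loss*, with sharp constants or limit laws in dimensions one and two, and its order in higher dimensions (Theorem 2, Table 1).
- A *localization transition* for the optimal dual prices (Theorem 3).
- *Tracy–Widom fluctuations* of the preserved mass (Theorem 4).

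Table 1: Order of the loss $1-S$ for $n$ uniform points on the torus $\mathbb T^d$, with $k=n^a$ and $0\le a<2/d$.

| | $a<1/2$ | $a>1/2$ |
|---|---|---|
| $d=1$ | $k/n$, flat prices | $(\sqrt k\log n/n)^{2/3}$, localized prices |
| $d=2$ | $k\log n/n$, flat prices | $k\log n/n$ with a new constant, localized prices |
| $d\ge3$ | $kn^{-2/d}$ | $kn^{-2/d}$ |

### 1.1 RELATED WORK

Kováčová et al. (2025) prove existence and duality for NC-OT, and Anonymous (2027) studies its computation. Neither develops a sampling theory. For conservative transport, Ajtai et al. (1984) found the planar logarithm. Caracciolo et al. (2014) predicted the sharp constant by linearization, and Ambrosio et al. (2019) proved $\mathbb EW_2^2(\mu_n,dx)\sim\log n/(4\pi n)$. Classical limit laws for empirical quadratic transport costs are Gaussian or quadratic in a Gaussian process (del Barrio et al., 2005; del Barrio & Loubes, 2019). We know of no earlier Tracy–Widom limit for an empirical transport problem.

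Our comparison is a non-conservative counterpart of the $W_2$–$H^{-1}$ inequalities of Peyre (2018). Its proof differentiates along the Hopf–Lax semigroup, as in Bobkov et al. (2001).

The constants that we obtain are known for Schrödinger operators with white-noise potential, from McKean (1994) in dimension one and Chouk & van Zuijlen (2021) in dimension two. We borrow three techniques from that literature: concentration on small boxes (Chen, 2014), an exponential change of unknown (Hairer & Labbé, 2015), and the compactness argument of Ramírez et al. (2011). What is new is the reduction of transport to these operators, at a precision that survives atomic marginals. We prove the required estimates for empirical measures directly.

## 2 BACKGROUND

**Non-conservative optimal transport.** Let $X$ be the unit flat torus $\mathbb T^d$ or a compact interval, and let $m(x,y)=e^{-k|x-y|^2}$. For finite measures $\mu$ and $\nu\neq0$, define

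$$S_k(\mu,\nu):=\max\{s:\ \pi\ge0,\ \pi_1\le\mu,\ (m\pi)_2=s\nu\},\tag{1}$$

where subscripts denote marginals. For probability measures, $1-S_k$ is the optimal cost in the formulation of Anonymous (2027), with $c=1-m$ and unit sink cost. The value $S_k$ increases with $\mu$, decreases with $\nu$, and satisfies $S_k(\mu,t\nu)=S_k(\mu,\nu)/t$.

**Prices.** For continuous $h\ge0$, put $T_kh(x):=\max_y m(x,y)h(y)$. Part (i) below is the version of NC-OT duality that we need.

**Lemma 1** (Duality and composition).

*(i) The following minimum over continuous $h\ge0$ is attained by a positive Lipschitz function:*

$$S_k(\mu,\nu)=\min\Big\{\int T_kh\,d\mu:\ \int h\,d\nu=1\Big\}.\tag{2}$$

*(ii) If $1/k=1/k_1+1/k_2$, then $S_k(\mu,\nu)\ge S_{k_1}(\mu,\rho)\,S_{k_2}(\rho,\nu)$.*

*Proof.* (i) Thinning a plan shows that the equality in (1) may be relaxed to $(m\pi)_2\ge s\nu$. Hence $S_k=\max_\pi\inf_h\int h(y)m(x,y)\,d\pi$. The plans form a weakly compact convex set, so the minimax theorem gives (2) with an infimum.

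Replace $h$ by $\min_xT_kh(x)/m(x,\cdot)$. This does not decrease $h$, leaves $T_kh$ unchanged, and makes $\log h$ Lipschitz with a constant depending only on $k$ and $X$. After normalization, Arzelà–Ascoli gives a minimizer.

(ii) Since $k|x-y|^2\le k_1|x-z|^2+k_2|z-y|^2$, we have $T_kh\ge T_{k_1}T_{k_2}h$. Apply (i) twice. □

We call any minimizer in (2) an *optimal price*. The constraint $\int h\,d\nu=1$ is the dual consistency condition of Anonymous (2027), with $h_j=1+g_j-G$ in that paper's notation.

**Sharp interpolation constants.** Let

$$\gamma_d:=\sup\Big\{\int_{\mathbb R^d}f^4:\ \int_{\mathbb R^d}(|\nabla f|^2+f^2)=1\Big\}.$$

Then $\gamma_1=3/16$, attained by a multiple of $\operatorname{sech}$, and $\gamma_2=1/(2\|Q\|_2^2)$ (Weinstein, 1983). Here $Q$ is the positive radial decaying solution of $\Delta Q-Q+Q^3=0$ on $\mathbb R^2$. Numerically $\|Q\|_2^2\approx11.70$, while $4\pi\approx12.57$.

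**Tracy–Widom laws.** For a Brownian motion $\mathsf W$, let

$$\Lambda_\beta:=\inf\Big\{\int_0^\infty(f'^2+tf^2)\,dt+\frac2{\sqrt\beta}\int_0^\infty f^2\,d\mathsf W:\ f(0)=0,\ \|f\|_2=1\Big\}.\tag{3}$$

The form is almost surely continuous for the norm $(\int f'^2+(1+t)f^2)^{1/2}$, and $C_c^\infty(0,\infty)$ is dense in its domain. The law of $-\Lambda_\beta$ is $\mathrm{TW}_\beta$, the limit law of the largest eigenvalue of the Gaussian $\beta$-ensemble (Ramírez et al., 2011).

## 3 THE PRESERVED MASS AS A GROUND-STATE ENERGY

Substituting $h=\psi^2$ makes (2) resemble a Rayleigh quotient. The next theorem makes this precise.

**Theorem 1** (Spectral comparison).

*(a) Let $\mu,\nu$ have bounded densities, both at least $\theta>0$ on $X$. Suppose that*

$$\frac\theta k\int|\nabla\psi|^2dx+\int\psi^2\,d(\mu-\nu)\ge0\quad\text{for all Lipschitz }\psi.$$

*Then $S_k(\mu,\nu)\ge1$.*

*(b) Fix $x$ and $0\le\delta<1/2$. Suppose that $|\psi(y)|\le(1+\delta kt^2)\sum_{j=0}^3q_jt^j$ for all $y$, where $t=|x-y|$. Then, with $k'=(1-2\delta)k$,*

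$$T_k(\psi^2)(x)\le\sum_{j=0}^3\frac{j!\,q_j^2}{k'^{\,j}}.$$

*In particular, every $C^2$ function satisfies*

$$T_k(\psi^2)\le\psi^2+\frac{|\nabla\psi|^2}k+\frac{\|D^2\psi\|_\infty^2}{2k^2}.\tag{4}$$

*(c) For bounded measurable $V$ on $\mathbb T^d$, with $\lambda_1$ denoting the lowest eigenvalue,*

$$\lim_{k\to\infty}k\big[S_k\big((1+V/k)\,dx,\ dx\big)-1\big]=\lambda_1(-\Delta+V).$$

*Proof.* (a) Let $h>0$ be Lipschitz. Put $h_0=h$ and $h_t=T_{k/t}h$, so that

$$\log h_t(x)=\max_y\big[\log h(y)-k|x-y|^2/t\big].$$

A maximizer satisfies $|x-y|=O(t)$, so this function is Lipschitz on $[0,1]\times X$. At points of differentiability, its time derivative is $k|x-y|^2/t^2$ and its gradient has length $2k|x-y|/t$. Thus $\psi_t=\sqrt{h_t}$ satisfies $\partial_t\psi_t^2=|\nabla\psi_t|^2/k$ almost everywhere. With $\rho_t=(1-t)\nu+t\mu$,

$$\frac d{dt}\int\psi_t^2\,d\rho_t=\frac1k\int|\nabla\psi_t|^2d\rho_t+\int\psi_t^2\,d(\mu-\nu)\ge0.$$

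Hence $\int T_kh\,d\mu\ge\int h\,d\nu$, and Lemma 1 applies.

(b) Cauchy–Schwarz gives $(\sum q_jt^j)^2\le e^{k't^2}\sum j!q_j^2/k'^j$. Also $(1+\delta kt^2)^2\le e^{2\delta kt^2}$. Taylor's formula gives (4).

(c) For the upper bound, insert a fixed smooth $h=\psi^2$ in (2) and use (4). For the lower bound, take $\nu=(1+(\lambda_1-\epsilon)/k)\,dx$ and $\theta=1-O(1/k)$ in (a). The form there, multiplied by $k$, equals

$$\theta\int\big(|\nabla\psi|^2+(V-\lambda_1)\psi^2\big)+\int\big(\epsilon+(1-\theta)(V-\lambda_1)\big)\psi^2.$$

This is nonnegative for large $k$. □

There is also an informal primal explanation. A displacement $b/k$ delivers the density $1+(V-\operatorname{div}b-|b|^2)/k$ to first order. Maximizing the minimum of $V-\operatorname{div}b-|b|^2$ is Barta's (1937) characterization of $\lambda_1$. For small mean-zero $V$ one has $\lambda_1\approx-\|V\|_{H^{-1}}^2$, so the conservative linearization is the first term of a perturbation series.

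## 4 RANDOM SOURCES

### 4.1 THE COST OF EXACT BALANCE

Let $\mu_n$ be the empirical measure of $n$ independent uniform points of $\mathbb T^d$. Let $k=\kappa n^a$, with $\kappa>0$ and $0\le a<2/d$ fixed. Put $S_n:=S_k(\mu_n,dx)$.

**Theorem 2** (Sampling loss).

*(i) If $d=2$, then in probability*

$$\frac{n(1-S_n)}{k\log n}\to\frac1{4\pi}+(2a-1)_+\Big(\frac1{\|Q\|_2^2}-\frac1{4\pi}\Big).$$

*(ii) If $d=1$ and $\mathsf B$ is a Brownian bridge, then:*

- *for $a<1/2$, $\ n(1-S_n)/k\Rightarrow\int_0^1(\mathsf B-\int\mathsf B)^2$;*
- *for $a=1/2$, $\ k(S_n-1)\Rightarrow\lambda_1(-\partial^2+\kappa\mathsf B')$, the operator acting on the circle;*
- *for $a>1/2$, $\ (1-S_n)\Big/\Big(\dfrac{(2a-1)\sqrt k\log n}{8n}\Big)^{2/3}\to1$ in probability.*

*(iii) If $d\ge3$, there are constants $0<c<C$ such that $c\le n^{2/d}(1-S_n)/k\le C$ with probability tending to one.*

For $a>1/2$, the prediction $1-S_n\approx kW_2^2$ therefore fails in opposite directions. It overestimates the loss by a power of $n$ on the circle, and underestimates it by a constant factor in the plane.

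**Theorem 3** (Localization transition). *Let $d\le2$, and let $h_n$ be any optimal price.*

*(i) If $a<1/2$, then $\|h_n-1\|_{L^1}\to0$ in probability.*

*(ii) If $a>1/2$, put $\alpha:=d(2a-1)/(4-d)$. For every $\eta>0$ there are random sets $A_n$, of volume at most $n^{-\alpha+\eta}$, such that $\int_{A_n}h_n\to1$ in probability.*

Both theorems are proved in Appendices A and B.

### 4.2 FLUCTUATIONS AT A BOTTLENECK

Let $p$ be a bounded probability density on $\mathbb R$ that is $C^1$ near $[0,1]$. Assume that $p_0:=p(0)>0$, that $p_1:=p'(0)>0$, and that $p>p_0$ on $(0,1]$. Any Gaussian density with mean above $1/2$ qualifies.

**Theorem 4** (Tracy–Widom law). *Let $\mu_n$ be the empirical measure of $n$ independent samples from $p$, and let $\nu$ be uniform on $[0,1]$. If $k/n\to4p_1/\beta$ for some $\beta\in(0,\infty)$, then*

$$\Big(\frac k{p_0p_1^2}\Big)^{1/3}\big(p_0-S_k(\mu_n,\nu)\big)\Rightarrow\mathrm{TW}_\beta.$$

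The proof is in Appendix C. The choices $k=2p_1n$ and $k=4p_1n$ give the GUE and GOE laws.

**Scope.** Theorems 2 and 4 also hold for the finite linear program whose target $\nu_M$ is uniform on a regular grid of $M$ points, provided $M/n\to\infty$. Indeed, for $0<\delta<1$ and $q=\exp(-dkM^{-2/d}/\delta)$, Lemma 1(ii) gives

$$q\,S_{k/(1-\delta)}(\mu_n,\nu)\le S_k(\mu_n,\nu_M)\le q^{-1}S_{(1-\delta)k}(\mu_n,\nu).$$

For Theorem 2, let $\delta\to0$ after $n\to\infty$. For Theorem 4, take $\delta=1/\log n$.

## 5 CONCLUSION

With Gaussian dissipation, the preserved mass plays the role of a principal eigenvalue, and dual consistency normalizes the ground state. This determines the sampling cost of exact balance and shows when a few undersupplied regions control it.

**Limitations and future work.** We treat the unregularized problem with Gaussian $m$ and $c=1-m$. For $d\ge3$ we obtain only the order of the loss, and for $d=2$ only its leading term. We expect the planar fluctuations at $k\asymp\sqrt n$ to follow the renormalized Anderson Hamiltonian of Allez & Chouk (2015), but we do not prove this.

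## REFERENCES

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

R. Allez and K. Chouk. The continuous Anderson Hamiltonian in dimension two. arXiv:1511.02718, 2015.

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

Anonymous. Non-conservative Sinkhorn: Optimal transport with dissipation. arXiv:2612.40052, 2027.

J. Barta. Sur la vibration fondamentale d'une membrane. *C. R. Acad. Sci. Paris*, 204, 1937.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E*, 90, 2014.

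X. Chen. Quenched asymptotics for Brownian motion in generalized Gaussian potential. *Ann. Probab.*, 42, 2014.

K. Chouk and W. van Zuijlen. Asymptotics of the eigenvalues of the Anderson Hamiltonian with white noise potential in two dimensions. *Ann. Probab.*, 49, 2021.

E. del Barrio, E. Giné, and F. Utzet. Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli*, 11, 2005.

E. del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.*, 47, 2019.

M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.*, 2, 2021.

M. Hairer and C. Labbé. A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$. *Electron. Commun. Probab.*, 20, 2015.

G. Kováčová, G. Menz, and N. Patel. Non-conservative optimal transport. arXiv:2510.03332, 2025.

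H. P. McKean. A limit law for the ground state of Hill's equation. *J. Stat. Phys.*, 74, 1994.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

J. Ramírez, B. Rider, and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 24, 2011.

M. Weinstein. Nonlinear Schrödinger equations and sharp interpolation estimates. *Comm. Math. Phys.*, 87, 1983.

## SUPPLEMENTARY MATERIAL

Appendix A reduces the empirical problem to a quadratic form. Appendix B proves Theorems 2 and 3, and Appendix C proves Theorem 4. Constants may depend on fixed parameters, but never on $n$.

## A FROM SAMPLES TO A QUADRATIC FORM

### A.1 NOTATION

Put $L=\log n$ and $\xi=\mu_n-dx$. Let $E_0$ be the order of the loss:

$$E_0:=\begin{cases}k/n,&d=1,\ a\le1/2,\\(\sqrt kL/n)^{2/3},&d=1,\ a>1/2,\\kL/n,&d=2,\\kn^{-2/d},&d\ge3.\end{cases}$$

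In all cases $E_0\le n^{-c}$ for large $n$. Put $\ell:=\min\{1,(kE_0)^{-1/2}\}$. If $d\le2$ and $a>1/2$, then $\ell^d=n^{-\alpha+o(1)}$.

We write *w.h.p.* for probability $1-o(1)$ and *w.o.p.* for probability $1-n^{-\omega(1)}$. In the *Poisson model*, the sample is a Poisson process of intensity $n$, and each point has mass $1/n$. This process has exactly $n$ points with probability at least $c/\sqrt n$. So any event that holds w.o.p. in the Poisson model holds w.o.p. for the original sample.

We derive the w.o.p. statements in the Poisson model. There, Bernstein's inequality gives

$$\Big|\int f\,d\xi\Big|\le\frac{L\|f\|_2}{\sqrt n}+\frac{L^2\|f\|_\infty}n\quad\text{w.o.p.}\tag{5}$$

Partition the torus into dyadic *cells* of side $r\asymp L^3n^{-1/d}$, and let $\Pi$ denote averaging over cells. By (5),

$$\|\Pi\xi\|_\infty\le CL^{-1/2}\quad\text{w.o.p.}\tag{6}$$

Within each cell, let $\Phi$ be the optimal quadratic transport map from $\Pi\mu_n$ to $\mu_n$. Put $D(y):=\Pi\mu_n(y)\,|\Phi(y)-y|^2$. On the event (6), $0\le D\le Cr^2$.

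For $N$ uniform points in the unit cube, the expected squared Wasserstein distance to the uniform measure is at most $C\log(N+1)/N$ if $d=2$. It is at most $CN^{-2/d}$ if $d\ge3$ (Ambrosio et al., 2019; Goldman & Trevisan, 2021). Conditioning on the number of points in a cell and using Jensen's inequality gives

$$\mathbb E\,\Pi D\le\begin{cases}C\log L/n,&d=2,\\Cn^{-2/d},&d\ge3.\end{cases}\tag{7}$$

### A.2 THE REDUCTION

Fix $\tau\in(0,1/2)$, and put $k_1=k/\tau$ and $\tilde k=k/(1-\tau)^2$. For a measurable function $\zeta$, define

$$\mathcal Q_\zeta(\psi):=\frac1{\tilde k}\int|\nabla\psi|^2+\int(\Pi\xi-k_1D+\zeta)\psi^2.$$

**Lemma 2** (Reduction). *On the event (6), the following holds for large $n$. If $|\zeta|\le\tau$ and $\mathcal Q_\zeta\ge0$ on Lipschitz functions, then every optimal price satisfies $1-S_n\le\int\zeta h_n$.*

*Proof.* Let $\rho(y)=\Pi\mu_n(y)e^{-k_1|\Phi(y)-y|^2}$. The plan induced by $\Phi$ shows that $S_{k_1}(\mu_n,\rho)\ge1$. Moreover $\rho\ge1+\Pi\xi-k_1D\ge1-\tau$, because $kr^2\to0$.

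Theorem 1(a), with $\theta=1-\tau$ and $k_2=k/(1-\tau)$, gives $S_{k_2}(\rho,(1-\zeta)dx)\ge1$. By Lemma 1,

$$S_n=\int T_kh_n\,d\mu_n\ge\int(1-\zeta)h_n.\qquad\square$$

### A.3 AVERAGING LOCAL QUANTITIES

**Lemma 3** (Local averaging). *In the Poisson model, partition the torus into dyadic tiles of side $\varrho\in[1/n,1/8]$, grouped into dyadic blocks of side $J\varrho\le1/2$. Attach to each tile a variable $Y$ determined by the points within distance $2\varrho$ of it. Suppose these variables are identically distributed, with $|Y|\le H$ w.o.p. and $\mathbb EY^2\le n^{O(1)}H^2$. Then w.o.p. every block average is within $CHLJ^{-d/2}$ of $\mathbb EY$.*

*Proof.* Truncating at $\pm H$ changes the mean by $Hn^{-\omega(1)}$, and w.o.p. changes none of the variables. Within a block, tiles whose indices agree modulo 5 carry independent variables. Apply Hoeffding's inequality to each of the $5^d$ classes, with failure probability $e^{-cL^2}$, and take a union bound. □

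The second-moment condition holds in every use below. Each variable is bounded by a polynomial in $n$ and the total number of points.

We also need a deterministic bound. Suppose $|W|\le H$, and the average of $W$ on every block of side $R$ is at most $\bar W$. Then for all $\delta>0$,

$$\int W\varphi^2\le\Big(\bar W+\frac{CkH^2R^2}\delta\Big)\int\varphi^2+\frac\delta k\int|\nabla\varphi|^2.\tag{8}$$

Indeed, by the $L^1$ Poincaré inequality, replacing $\varphi^2$ by its block averages costs at most $CHR\int|\varphi||\nabla\varphi|$. Young's inequality then gives (8). A single block with $R=1$ is allowed here.

## B PROOFS OF THEOREMS 2 AND 3

In Sections B.1–B.5, either $d=2$, or $d=1$ and $a>1/2$. The remaining cases are in Section B.6.

We show that $1-S_n=E_*+E_1+o(E_0)$ in probability. The term $E_*$ comes from the rarest shortages. It is zero for $a\le1/2$, and otherwise is defined by

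$$nE_*^{2-d/2}k^{-d/2}=2\gamma_d\,\alpha L.\tag{9}$$

The term $E_1$ comes from scales below $\ell$. It is zero for $d=1$, and for $d=2$ it is

$$E_1:=\frac{\min\{1-a,\,1/2\}}{2\pi}\,E_0.$$

Both terms are constant multiples of $E_0$. Inserting $\gamma_1$ and $\gamma_2$ gives the constants of Theorem 2.

### B.1 SEPARATING THE SCALES

Fix a smooth radial probability density $\chi$ supported in the unit ball, and let $\chi_s=s^{-d}\chi(\cdot/s)$. Let $G_s$ be the radial solution of $\Delta G_s=\delta_0-\chi_s$ supported in $\{|x|\le s\}$. For $d=1$ we have $|G_s'|\le1$. For $d=2$, on that ball,

$$|\nabla G_s(x)|\le\frac1{2\pi|x|},\qquad G_s(x)=-\frac1{2\pi}\log\frac s{|x|}+O(1).$$

If $d=1$, set $r_1=r$, $V=\Pi\xi$, and $u=\hat u=0$.

If $d=2$, use dyadic tiles of side $r_1\asymp\ell L^{-13}$ and dyadic blocks of side $R\asymp\ell L^{-6}$. Then

$$\frac k{2\pi n}\log\frac{r_1}r=E_1+o(E_0).$$

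Put $G=G_{r_1}$ and $g=\chi_r*G$, and define

$$V=\chi_{r_1}*\Pi\xi,\qquad u=G*\Pi\xi,\qquad\hat u=g*\xi.$$

In both dimensions, $\Pi\xi=\Delta u+V$.

The rest of this subsection concerns $d=2$. Radial symmetry gives $|\nabla g|\le\min\{1/(2\pi|x|),C/r\}$ and $|D^2g|\le C(r+|x|)^{-2}$. Moreover,

$$\begin{gathered}\|\nabla g\|_2^2,\ \ \|\Pi[\nabla G(x-\cdot)]\|_2^2\ \le\ \frac1{2\pi}\log\frac{r_1}r+C,\\ g(0)=-\frac1{2\pi}\log\frac{r_1}r+O(1).\end{gathered}\tag{10}$$

For the second norm, use Jensen's inequality on cells at distance at least $r$ from $x$. On the other $O(1)$ cells, use $|\Pi[\nabla G(x-\cdot)]|\le C/r$.

We also have $\|G\|_2\le Cr_1$, and both $g$ and $\Pi[G(x-\cdot)]$ are bounded by $CL$. Therefore (5) gives, w.o.p.,

$$|u|+|\hat u|\le\frac{CLr_1}{\sqrt n},\quad|\nabla u|+|\nabla\hat u|\le\frac{L^2}{\sqrt n},\quad|V|\le\frac{CL}{r_1\sqrt n},\quad|D^2\hat u|\le\frac C{L^2}.\tag{11}$$

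These bounds hold uniformly in $x$. On (6) the fields are Hölder-$1/2$ with constant $n^{O(1)}$, so a union bound over a polynomial net suffices. Since $k/\sqrt n\le1/(\ell\sqrt L)$, we get $k(|u|+|\hat u|)=o(1)$.

### B.2 THE RAREST SHORTAGES

Write $\mathcal N_E(\varphi)=k^{-1}\int|\nabla\varphi|^2+E\int\varphi^2$.

**Lemma 4** (No shortage is deeper than $E_*$). *Fix $\epsilon>0$ and $\eta\in(0,1/4)$, and let $E=E_*+\epsilon E_0$. There are $\delta>0$ and a random set $A$ such that w.h.p., for all $\varphi\in H^1(\mathbb T^d)$,*

$$-\int V\varphi^2\le(1-\delta)\mathcal N_E(\varphi)-\eta E\int_{A^c}\varphi^2.$$

*If $a>1/2$, then w.h.p. $|A|\le n^{-\alpha+5\eta}$. If $a\le1/2$, we take $A=\mathbb T^2$.*

*Proof.* We work with the original independent sample. We use the moment bound

$$\mathbb E\Big(\int f\,d\xi\Big)^4\le\frac{3\|f\|_2^4}{n^2}+\frac{4\|f\|_\infty^2\|f\|_2^2}{n^3}.\tag{12}$$

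*Case $a>1/2$.* For a large constant $K$, take smooth functions $\omega_i$ with $\sum\omega_i^2=1$. Choose them supported in $O(\ell^{-d})$ cubes $U_i$ of side $K\ell$, with $\sum|\nabla\omega_i|^2\le C(K\ell)^{-2}$. Then

$$\sum_i\mathcal N_E(\omega_i\varphi)\le(1+C/K^2)\,\mathcal N_E(\varphi),\tag{13}$$

with $C$ independent of $K$. Define

$$Z_i:=\sup\Big\{-\int V\varphi^2:\ \varphi\in H_0^1(U_i),\ \mathcal N_E(\varphi)\le1\Big\}.$$

By scaling, the functions in this supremum satisfy

$$\int\varphi^4\le v:=\gamma_dE^{d/2-2}k^{d/2}\asymp k^2\ell^{4-d}.$$

Put $\sigma^2=v/n$. By (9), $1/(2\sigma^2)=(E/E_*)^{2-d/2}\alpha L$.

We first bound $\mathbb EZ_i$. Write $V=\chi_\ell*V+\operatorname{div}b$ with $b=\nabla G_\ell*V$. Pointwise,

$$\mathbb E(\chi_\ell*V)^2\le\frac C{n\ell^d},\qquad\mathbb E|b|^4\le C\Big(\frac{\ell^{2-d}\log L}n\Big)^2.$$

The second bound follows from (12), since the kernel of $b$ has squared $L^2$ norm at most $C\ell^{2-d}\log L$ and supremum at most $Cr_1^{1-d}$. By Hölder's inequality,

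$$\Big|\int V\varphi^2\Big|\le\|\varphi\|_4^2\|\chi_\ell*V\|_{L^2(U_i)}+2\|\varphi\|_4\|\nabla\varphi\|_2\|b\|_{L^4(U_i)}.$$

Using $\|\varphi\|_4^4\le v$ and $\|\nabla\varphi\|_2^2\le k$, we obtain $\mathbb EZ_i\le C_K\sigma\sqrt{\log L}=o(1)$.

Next, $\int V\varphi^2=\int P(\varphi^2)\,d\xi$, where $P=\Pi$ if $d=1$ and $Pf=\Pi(\chi_{r_1}*f)$ if $d=2$. We have $\|P(\varphi^2)\|_2^2\le v$ and $0\le P(\varphi^2)\le H:=Cr_1^{-d/2}\sqrt v$, so $H/n=O(L^{-2})$. Bousquet's (2002) inequality states that, with probability at least $1-e^{-x}$,

$$Z_i\le\mathbb EZ_i+\sqrt{\frac{2x(v+2H\,\mathbb EZ_i)}n}+\frac{Hx}{3n}.$$

Taking $x$ of order $L$ gives, for each fixed $z>0$,

$$\mathbb P(Z_i>z)\le\exp\Big(-\frac{z^2-o(1)}{2\sigma^2}\Big).$$

Choose $\delta<1/4$ with $(1-2\delta)^2(E/E_*)^{2-d/2}>1$. There are $n^{\alpha+o(1)}$ cubes, so w.h.p. every $Z_i$ is at most $1-2\delta$.

Call $U_i$ *bad* if $Z_i>1-2\delta-\eta$, and let $A$ be the union of the bad cubes. Since $(1-2\delta-\eta)^2\ge(1-2\delta)^2(1-4\eta)$, the expected number of bad cubes is at most $n^{4\eta\alpha+o(1)}$. As $\alpha<1$, Markov's inequality gives the bound on $|A|$. Finally,

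$$-\int V\varphi^2\le\sum_iZ_i\,\mathcal N_E(\omega_i\varphi)\le(1-2\delta)\sum_i\mathcal N_E(\omega_i\varphi)-\eta E\int_{A^c}\varphi^2.$$

For large $K$, (13) completes this case.

*Case $d=2$, $a\le1/2$.* Now $r_1\ge L^{-14}$ and $kE_0\le CL$. Since $\int V=0$, we have $V=\operatorname{div}b$ with $b=\nabla\Gamma*V$. Here $\Gamma$ is the torus Green function, which satisfies $|\nabla\Gamma(x)|\le C|x|^{1-d}$. By (12), $\mathbb E\|b\|_4^4\le C(\log L/n)^2$.

Ladyzhenskaya's inequality reads $\|\varphi\|_4\le C\|\varphi\|_2+C\|\varphi\|_2^{1/2}\|\nabla\varphi\|_2^{1/2}$. So if $\mathcal N_E(\varphi)\le1$, then

$$\Big|\int V\varphi^2\Big|\le2\|b\|_4\|\varphi\|_4\|\nabla\varphi\|_2\le C\|b\|_4\sqrt{n/L}\,\big(1+(kE_0)^{1/4}\big).$$

The right side tends to zero in probability, so $\delta=1/2$ works. □

**Lemma 5** (Some shortage is nearly that deep). *Fix $\epsilon\in(0,1)$. W.o.p. there is a smooth $\varphi\ge0$ with*

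$$\frac1k\int|\nabla\varphi|^2+\int\varphi^2d\xi\le-(1-\epsilon)E_*\int\varphi^2.$$

*It satisfies $\varphi\le C$, $|\nabla\varphi|\le C\sqrt{kE_0}$ and $|D^2\varphi|\le CkE_0$. The $2\ell$-neighborhood of its support has volume comparable to $\int\varphi^2\ge c\ell^d$.*

*Proof.* If $a\le1/2$, take $\varphi\equiv1$ and use $\int d\xi=0$ for the original sample.

Otherwise let $E=(1-\epsilon)E_*$ and $s=(kE)^{-1/2}\asymp\ell$. Choose $0\le f\in C_c^\infty(\mathbb R^d)$ with $\int(|\nabla f|^2+f^2)=1$ and

$$\alpha':=\alpha(1-\epsilon)^{2-d/2}\,\gamma_d\Big/\!\int f^4<\alpha.$$

For $\varphi=f((\cdot-z)/s)$ we have $\mathcal N_E(\varphi)=Es^d$. The desired inequality is therefore $\int\varphi^2d\xi\le-Es^d$.

In the Poisson model, for $t=O(nE)=o(n)$,

$$\log\mathbb E\,e^{-t\int\varphi^2d\xi}=n\int\big(e^{-t\varphi^2/n}-1+t\varphi^2/n\big)=(1+o(1))\frac{t^2s^d}{2n}\int f^4.$$

The Gärtner–Ellis theorem at speed $L$, together with (9), shows that the desired event has probability at least $n^{-\alpha'-o(1)}$. There are $n^{\alpha+o(1)}$ translates with disjoint supports, and their events are independent. So one of them occurs w.o.p. □

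### B.3 UPPER BOUND ON THE LOSS

Take $\epsilon,\eta,E,\delta,A$ from Lemma 4. Choose $\tau\le\delta/5$ sufficiently small in terms of $\epsilon$, and let $|\zeta|\le CE_0$. Substitute $\psi=e^{\tilde ku}\varphi$ and integrate the term $\psi^2\Delta u$ by parts. This gives

$$\mathcal Q_\zeta(\psi)=\int e^{2\tilde ku}\Big[\frac{|\nabla\varphi|^2}{\tilde k}+\big(V-\tilde k|\nabla u|^2-k_1D+\zeta\big)\varphi^2\Big].\tag{14}$$

Put $W=\tilde k|\nabla u|^2+k_1D+3\tilde k|uV|$. Since $|e^{2\tilde ku}-1|\le3\tilde k|u|=o(1)$,

$$\mathcal Q_\zeta(\psi)\ge\frac{1-o(1)}{\tilde k}\int|\nabla\varphi|^2+\int\big(V-(1+o(1))W+\zeta-o(E_0)\big)\varphi^2.$$

If $d=1$, then $W\le Ckr^2\le CL^4E_0^3=o(E_0)$.

If $d=2$, then $W\le CL^5E_0$ by (11). In the Poisson model, $\mathbb E|uV|\le\|G\|_2\|\chi_{r_1}\|_2/n\le C/n$. Together with (7) and (10), this shows that the expected tile average of $W$ is at most $(\tilde k/k)E_1+o(E_0)$. Lemma 3, with $J\asymp L^7$, gives the same bound for every block average. The error in (8) is controlled by

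$$k(L^5E_0)^2R^2\le CL^{-2}E_0.$$

Apply (8) with parameter $\tau$. In both dimensions we obtain

$$\mathcal Q_\zeta(\psi)\ge\frac{1-4\tau}k\int|\nabla\varphi|^2+\int\big(V+\zeta-E_1-\tfrac12\epsilon E_0\big)\varphi^2.$$

Set $\zeta_0=E+E_1+\epsilon E_0-\eta E\mathbf 1_{A^c}$. By Lemma 4,

$$\mathcal Q_\zeta(\psi)\ge\frac\tau k\int|\nabla\varphi|^2+\int\big(\zeta-\zeta_0+\tfrac12\epsilon E_0\big)\varphi^2.\tag{15}$$

Lemma 2 with $\zeta=\zeta_0$ now gives, w.h.p.,

$$1-S_n\le E_*+E_1+2\epsilon E_0-\eta E_*\int_{A^c}h_n.\tag{16}$$

If $a<1/2$, then $kE_0\to0$ and we can say more. Let $\phi$ be $\operatorname{sign}(h_n-1)$ minus its mean, so that $\int\phi h_n=\|h_n-1\|_1$. By (8) with a single block, the right side of (15) remains nonnegative for $\zeta=\zeta_0-E_0\phi$. Hence

$$1-S_n\le E_1+2\epsilon E_0-E_0\|h_n-1\|_1.\tag{17}$$

### B.4 LOWER BOUND ON THE LOSS

Take $\varphi$ from Lemma 5. Let $\Omega$ be the union of the blocks (cells, if $d=1$) that meet the $\ell$-neighborhood of its support. Then $|\Omega|\asymp\int\varphi^2$ and $\mu_n(\Omega)\le2|\Omega|$. We test (2) with $h=\psi^2$, where

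$$\psi=\varphi w,\qquad w=\sqrt{1+2k\hat u}.$$

By (11), we have $w=1+o(1)$, $|\nabla w|\le CL^{3/2}\sqrt{kE_0}$ and $|D^2w|=o(k)$. Hence $|D^2\psi|\le o(k)\varphi+CL^{3/2}kE_0$.

Within distance $t$ of $x$ we have $\varphi\le\varphi(x)+Ct\sqrt{kE_0}$. Taylor's formula therefore verifies the hypothesis of Theorem 1(b) with $\delta=o(1)$ and

$$q_0=\psi(x),\quad q_1=|\nabla\psi(x)|,\quad q_2=CL^{3/2}kE_0,\quad q_3=o(k^{3/2}E_0^{1/2}).$$

Thus $T_k(\psi^2)\le\psi^2+(1+o(1))|\nabla\psi|^2/k+o(E_0)$. Outside $\Omega$ we use instead $T_k(\psi^2)\le Ce^{-k\ell^2}$. This is $n^{-\omega(1)}$ when $a>1/2$, and otherwise $\Omega$ is the whole torus. Consequently

$$(S_n-1)\int\psi^2\le\int\psi^2d\xi+\frac{1+o(1)}k\int|\nabla\psi|^2d\mu_n+o(E_0|\Omega|).\tag{18}$$

Here $\psi^2=\varphi^2+2k\varphi^2\hat u$, and

$$\frac{|\nabla\psi|^2}k=\frac{w^2|\nabla\varphi|^2}k+2\varphi\nabla\varphi\cdot\nabla\hat u+\frac{k\varphi^2|\nabla\hat u|^2}{w^2}.$$

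We claim that, up to errors $o(E_0|\Omega|)$,

$$\begin{aligned}\frac1k\int|\nabla\varphi|^2d\mu_n&=\frac1k\int|\nabla\varphi|^2,&\int\varphi\nabla\varphi\cdot\nabla\hat u\,d\mu_n&=0,\\k\int\varphi^2|\nabla\hat u|^2d\mu_n&\le E_1\int\varphi^2,&k\int\varphi^2\hat u\,d\xi&=-E_1\int\varphi^2.\end{aligned}\tag{19}$$

The first relation follows from (6) and $r=o(\ell)$. The others are trivial for $d=1$, so let $d=2$. The estimates below hold on all blocks at once, so it does not matter that $\varphi$ depends on the sample.

For every tile $U$ and every Lipschitz function $f$ on $U$,

$$\frac1{|U|}\Big|\int_Uf\,d\xi\Big|\le\frac{CL^3}{\sqrt n}\Big(\|\nabla f\|_\infty+\frac{\|f\|_\infty}{r_1}\Big).\tag{20}$$

To see this, write $\xi=(\mu_n-\Pi\mu_n)+\Delta u+V$. The first term contributes at most $Cr\|\nabla f\|_\infty$. For the other two, integrate $\Delta u$ by parts on $U$ and use (11).

Now consider the random measures $\nabla\hat u\,\mu_n$, $|\nabla\hat u|^2\mu_n$ and $\hat u\,\xi$. By Mecke's formula and $\nabla g(0)=0$, their mean densities in the Poisson model are

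$$0,\qquad\|\nabla g\|_2^2/n,\qquad g(0)/n.$$

By (6), (11) and (20), their tile averages are bounded w.o.p. by

$$H=CL^2/\sqrt n,\qquad H=CL^4/n,\qquad H=CL^5/n,$$

respectively. Lemma 3 puts every block average within $CHL^{-6}$ of its mean.

On a block, $\varphi^2$ and $\varphi\nabla\varphi/\sqrt{kE_0}$ vary by $O(L^{-6})$. Replacing them by their block averages costs a further $CHL^{-6}$ per unit volume. For the first two measures this follows from (6) and (11). For the third, apply (20) to $f=(\varphi^2-\text{const})\,\hat u$.

Multiply the first error by $\sqrt{kE_0}$ and the other two by $k$. All three are then $o(E_0)$ per unit volume. With (10), this proves (19).

Insert (19) in (18). By Lemma 5 and $\int\psi^2=(1+o(1))\int\varphi^2$, w.h.p.

$$1-S_n\ge(1-\epsilon)E_*+E_1-o(E_0).\tag{21}$$

### B.5 COMBINING THE BOUNDS

Since $\epsilon$ is arbitrary, (16) and (21) prove Theorem 2(i) and the last case of Theorem 2(ii). Likewise, (17) and (21) prove Theorem 3(i) for $d=2$.

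For $a>1/2$, (16) and (21) give $\int_{A^c}h_n\le C\epsilon/\eta$ w.h.p., with $|A|\le n^{-\alpha+5\eta}$ and $C$ independent of $\epsilon$. Let $\epsilon$ tend to zero slowly enough with $n$, and rename $\eta$. Take $A_n$ empty on the exceptional event. This proves Theorem 3(ii).

### B.6 THE REMAINING CASES

**Dimension $d\ge3$.** Let $\operatorname{dist}(y)$ be the distance from $y$ to the sample. It exceeds $cn^{-1/d}$ on at least half of the torus. An optimal plan has total mass at most one, so

$$1\ge S_n\int e^{k\operatorname{dist}(y)^2}dy\ge S_n(1+cE_0).$$

For the reverse bound, take $\tau=1/4$ and write $\Pi\xi=\operatorname{div}b$ with $b=\nabla\Gamma*\Pi\xi$. The kernel of $b$ has $L^2$ norm at most $Cr^{1-d/2}$ and supremum at most $Cr^{1-d}$. By (5) and a net, $\|b\|_\infty\le Cn^{-1/d}$ w.o.p. Hence

$$-\int\psi^2\,\Pi\xi\le\frac1{4k}\int|\nabla\psi|^2+CE_0\int\psi^2.$$

The same bound holds for $\int k_1D\psi^2$. To see this, combine (7), Lemma 3 and (8), using cells as tiles, $H=CL^6E_0$ and $J\asymp L^8$. The error in (8) is $L^{O(1)}E_0^3=o(E_0)$.

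Since $1/\tilde k\ge1/(2k)$, Lemma 2 applies with $\zeta=CE_0$. This proves Theorem 2(iii).

**Dimension $d=1$, $a\le1/2$.** By the theorems of Donsker and Skorokhod, we may assume that $\mathsf B_n(x)=\sqrt n\,\xi([0,x])$ converges uniformly to $\mathsf B$ almost surely. So does its linear interpolant $\bar{\mathsf B}_n$ on the cell grid, and $\bar{\mathsf B}_n'=\sqrt n\,\Pi\xi$. By Borel–Cantelli, (6) holds eventually, and then $k_1D=o(E_0)$. We argue pathwise.

Suppose first that $a<1/2$, and put $\mathsf B_0=\mathsf B-\int\mathsf B$. Let $u$ be periodic with $u''=\Pi\xi$ and $u(0)=0$. Then $\sqrt n\,u'\to\mathsf B_0$ and $ku\to0$ uniformly. Use (14) with $V=0$, and (8) with a single block. Since $kE_0\to0$, the form $\mathcal Q_\zeta$ is eventually nonnegative for

$$\zeta=E_0\Big((1-\tau)^{-2}\int\mathsf B_0^2+\epsilon-\phi\Big),$$

with $\phi$ as in Section B.3. As $\tau$ and $\epsilon$ are arbitrary, Lemma 2 gives

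$$\limsup\Big[\frac{1-S_n}{E_0}+\|h_n-1\|_1\Big]\le\int\mathsf B_0^2.$$

Conversely, test (2) with $\psi^2=1+2kf/\sqrt n$, where $f$ is smooth and periodic. Since $\psi''=o(k)$, Theorem 1(b) applies with $\delta=o(1)$ and $q_2=q_3=0$. It gives

$$\liminf\frac{1-S_n}{E_0}\ge2\int f'\mathsf B_0-\int f'^2.$$

Let $f'\to\mathsf B_0$ in $L^2$. This proves the first case of Theorem 2(ii), and Theorem 3(i) for $d=1$.

Suppose now that $a=1/2$. The eigenvalue in Theorem 2(ii) is $\lambda=\inf_{\|\psi\|_2=1}q(\psi)$, where

$$q(\psi)=\int\psi'^2-2\kappa\int\mathsf B\psi\psi'.$$

Testing (2) with a fixed smooth $\psi$ and using (4) gives $\limsup k(S_n-1)\le\lambda$.

Conversely, take $\zeta=(\epsilon-\lambda)/k$. Then

$$k\mathcal Q_\zeta(\psi)\ge q(\psi)+(\epsilon-\lambda)\|\psi\|_2^2-(2\tau+o(1))\|\psi\|_{H^1}^2.$$

Young's inequality gives $\|\psi\|_{H^1}^2\le C\big(q(\psi)+(1-\lambda)\|\psi\|_2^2\big)$, with $C$ depending on $\mathsf B$. So the form is nonnegative for small $\tau$ and large $n$. Lemma 2 gives $\liminf k(S_n-1)\ge\lambda-\epsilon$.

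This completes the proofs of Theorems 2 and 3. □

## C PROOF OF THEOREM 4

### C.1 THE LOCAL EMPIRICAL PROCESS

In this appendix put $\ell=(p_0/(kp_1))^{1/3}\asymp n^{-1/3}$ and $S=S_k(\mu_n,\nu)$. We must show that $(S-p_0)/(p_1\ell)\Rightarrow\Lambda_\beta$.

Let $F_n$ and $F$ be the distribution functions of $\mu_n$ and $p$. For $t\in[-1,1/\ell]$, define

$$Y_n(t)=\frac{(F_n-F)(\ell t)-(F_n-F)(0)}{p_1\ell^2}.$$

On bounded sets, its variance per unit length is asymptotic to $p_0/(np_1^2\ell^3)=k/(np_1)$, which tends to $4/\beta$. Conditioning on the number of points in a window and applying Donsker's theorem gives $Y_n\Rightarrow2\beta^{-1/2}\mathsf W$ locally uniformly.

Split $[-1,1/\ell]$ into intervals $I_j=[j,j+1]$, allowing the last to have length between 1 and 2. The oscillation of $Y_n$ on $I_j$ has a uniformly bounded eighth moment. This follows from binomial moment bounds for the number of points in $\ell I_j$, and the Dvoretzky–Kiefer–Wolfowitz inequality given that number. Hence

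$$K_n:=\max_j\,(3+j)^{-1/4}\operatorname{osc}_{I_j}Y_n$$

has a bounded eighth moment, and so is tight.

It suffices to prove the limit along a further subsequence of any subsequence. By Skorokhod's theorem, we may therefore couple the samples so that, almost surely, $Y_n$ converges locally uniformly and $K_n$ is bounded. We argue pathwise.

### C.2 UPPER BOUND

Take $f\in C_c^\infty(0,\infty)$ with $\|f\|_2=1$, and put $\psi(x)=f(x/\ell)$. Then $\int\psi^2d\nu=\ell$ for large $n$, and

$$\int\psi^2d\mu_n=p_0\ell+p_1\ell^2\Big(\int tf^2+\frac2{\sqrt\beta}\int f^2d\mathsf W+o(1)\Big),$$

$$\frac1k\int\psi'^2d\mu_n=p_1\ell^2\Big(\int f'^2+o(1)\Big).$$

The last term in (4) is $O(\ell^2)$. We use (4) on the $\ell$-neighborhood of the support of $\psi$, which has $\mu_n$-mass $O(\ell)$. Elsewhere $T_k(\psi^2)\le Ce^{-k\ell^2}$. The total error is therefore $o(\ell^2)$. By (2) and (3),

$$\limsup\frac{S-p_0}{p_1\ell}\le\Lambda_\beta.$$

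### C.3 LOWER BOUND

Divide $I=[-\ell,1]$ into equal cells of length $r\asymp n^{-3/4}$, and let $\rho=\Pi\mu_n$ on $I$. By Chernoff's bound and Borel–Cantelli, $\rho\ge p_0-o(1)$ on $I$.

Put $k_1=kL$ and $k_2=k/(1-1/L)$. Spreading each point over its cell gives

$$S_{k_1}(\mu_n,\rho)\ge e^{-k_1r^2}=1-o(\ell).$$

Fix $\lambda<\Lambda_\beta$ and let $s=p_0+p_1\ell\lambda$. Let $\tilde\nu$ have density $s$ on $[0,1]$ and $s-p_1\ell L$ on $[-\ell,0)$, so that $\tilde\nu\ge s\nu$. We show that $S_{k_2}(\rho,\tilde\nu)\ge1$ for large $n$. By Lemma 1(ii), this gives $S\ge s-o(\ell)$, which is the required bound.

Apply Theorem 1(a) on $I$ with $\theta=p_0-o(1)$. After the substitution $\psi(x)=f(x/\ell)$ and division by $p_1\ell^2$, its form becomes

$$q_n(f)=\theta_n\int f'^2+\int\big(U_n-\lambda+L\mathbf 1_{t<0}\big)f^2+\int f^2\,d\bar Y_n$$

on $[-1,1/\ell]$. Here $\theta_n\to1$, $\bar Y_n$ is the linear interpolant of $Y_n$ on the rescaled cell grid, and

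$$U_n(t)=\frac{\Pi p(\ell t)-p_0}{p_1\ell}.$$

The hypotheses on $p$ and $r=o(\ell)$ imply that $U_n(t)\to t$ locally uniformly and that $U_n(t)\ge ct-C$.

Suppose, for a contradiction, that $q_n(f_n)<0$ with $\|f_n\|_2=1$ for infinitely many $n$. Write $\|\cdot\|_j$ for the norm of $L^2(I_j)$. Integration by parts and the bound on $K_n$ give

$$\begin{aligned}\Big|\int_{I_j}f^2d\bar Y_n\Big|&\le C(3+j)^{1/4}\big(\|f\|_j^2+\|f\|_j\|f'\|_j\big)\\&\le C(3+j)^{-1/4}\int_{I_j}\big(f'^2+(3+t)f^2\big).\end{aligned}\tag{22}$$

Use the second bound for large $j$. For the finitely many remaining $j$, use the first bound and Young's inequality. This yields

$$\int\big(f_n'^2+(3+t)f_n^2\big)+L\int_{-1}^0f_n^2\le C.$$

So a subsequence of $f_n$, extended by zero, converges to some $f$ locally uniformly, in $L^2$, and weakly in $H^1_{\rm loc}$. The limit has $\|f\|_2=1$, vanishes on $[-1,0]$, and lies in the domain of (3).

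For each integer $J$, integration by parts shows that the noise term on $[-1,J]$ converges to $2\beta^{-1/2}\int_0^Jf^2d\mathsf W$. By (22), the remaining part is $O(J^{-1/4})$ uniformly in $n$, and the same bound holds for the limit. Lower semicontinuity of the other terms now gives

$$\Lambda_\beta-\lambda\le\liminf q_n(f_n)\le0.$$

This contradicts $\lambda<\Lambda_\beta$. Hence $q_n\ge0$ for large $n$, and the theorem follows. □
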